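# The Minimax Rate of Hybrid Reinforcement Learning in Tabular MDPs at Every Level of Transition Shift

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study an agent that has $N$ offline trajectories from a source MDP and $K$ online episodes in a target MDP, where the two transition kernels differ by at most $\nu$. Under single-policy coverage, we determine the minimax regret and the minimax sub-optimality gap up to logarithmic factors, for all sample sizes and all bias levels. Earlier tabular guarantees fall back to the purely online rate once the accumulated bias exceeds the desired accuracy. We show that the offline data remain valuable far beyond that point. With concentrability $C$, an $\epsilon$-optimal policy can be learned from $\tilde O(H^2SC/\epsilon)$ offline trajectories and $\tilde O((1+H\nu)H^3SC/\epsilon^2)$ online episodes, however large the shift is. The number of actions enters only through logarithms, and the factor $1+H\nu$ is necessary. The algorithm is optimistic value iteration with a penalty on rarely logged actions. We also give versions that need no bias bound.

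## 1 Introduction

Hybrid reinforcement learning (RL) uses logged data to reduce the cost of online interaction. The log often comes from a simulator or an older system, so its dynamics differ from those of the target.

Wu et al. (2026) recently analyzed this problem in tabular MDPs with a known bias bound $\nu$. They introduced a concentrability coefficient $C^*_\nu$, which compares the optimal policy in the *target* with the behavior policy in the *source*. Up to constants, their bound on the sub-optimality gap is the smaller of two rates: the purely online rate, and the offline rate plus a bias term $H^2\nu$. It therefore gives the log no value at accuracies finer than $H^2\nu$. Their lower bound agrees with this when $C^*_\nu$ is at least the number of actions $A$. It leaves open the case $C^*_\nu\ll A$, in which the log comes from a reasonably good policy. This leads to the following question.

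> *Exactly how much are offline data worth when they cover a good policy but their transitions are wrong?*

We answer it for MDPs with $S$ states, $A$ actions, horizon $H$ and step-dependent transitions. Write $\bar S=HS$. Suppose the log covers the optimal policy with coefficient $C$, apart from occupancy mass $\sigma$. The assumption of Wu et al. is the case $\sigma=0$. Put $m=\sigma+\bar SC/N$ and

$$
\mathcal R_{\rm cov}=\min\left\{H\nu+\sqrt{\frac{\bar SC}{N}},\ \sqrt{\frac{(1+H\nu)\bar SC}{K}}\right\},\qquad
\mathcal R_{\rm unc}=\min\left\{m,\ \sqrt{\frac{m\bar SA}{K}}\right\},
$$

$$
\mathcal R=\min\left\{1,\ \sqrt{\frac{\bar SA}{K}},\ \mathcal R_{\rm cov}+\mathcal R_{\rm unc}\right\}.\tag{1}
$$

The term $\mathcal R_{\rm cov}$ is the cost of the part of the optimal policy that appears in the log. The term $\mathcal R_{\rm unc}$ is the cost of the part that is missing. Our contributions are as follows.

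- We prove that the minimax sub-optimality gap is $\tilde\Theta(H\mathcal R)$ and the minimax regret is $\tilde\Theta(HK\mathcal R)$. There are no lower-order terms and no burn-in conditions. One polynomial-time algorithm, PEN-UCB-VI, attains both rates.
- We identify the role of the cumulative bias $H\nu$. With enough offline data, the online problem has effectively $\min\{A,(1+H\nu)C\}$ actions. Thus the gain over online RL can be polynomial in $A$ even under the largest possible shift.
- We remove the bias bound. For best policy identification with $\sigma=0$, the minimax rate is attained without knowing $\nu$ or $C$. For regret, given the coverage parameters, we adapt to the factor $1+H\nu$ and never exceed the online rate. This answers, under coverage, the question that closes Wu et al. (2026).

| | Upper bound | Lower bound |
|---|---|---|
| Wu et al. (2026) | $\min\{\sqrt{\bar SA/K},\ H\nu+\sqrt{\bar SC/N}\}$ | same, with $\min\{A,C\}$ for $A$ |
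| … for $\nu=1$, large $N$, $A\ge HC$ | $\sqrt{\bar SA/K}$ | $\sqrt{\bar SC/K}$ |
| This paper | $\mathcal R$ | $\mathcal R$ |
| … for $\nu=1$, large $N$, $A\ge HC$ | $\sqrt{H\bar SC/K}$ | $\sqrt{H\bar SC/K}$ |

*Table 1: Sub-optimality gap divided by $H$, for $\sigma=0$, omitting logarithms and truncation at 1. Wu et al. use time-homogeneous MDPs, and their bounds are quoted for $\bar S$ states. Our MDPs take that form when the step is included in the state.*

## 2 Related Work

### 2.1 Online and Offline RL

Zhang et al. (2024) proved that the minimax online regret is $\tilde\Theta(\min\{HK,\sqrt{H^3SAK}\})$ for all $K$. Li et al. (2024) established the offline rate $\sqrt{H^3SC/N}$ under single-policy concentrability. Both are endpoints of (1).

We borrow three tools from this literature: monotone Bernstein bonuses (Zhang et al., 2021), two-fold subsampling (Li et al., 2024), and doubling batches with a union bound over update schedules (Zhang et al., 2024). The last tool costs $\tilde O(\bar SA)$ in its original form, which is too much here. We pay for each update out of the penalties the agent has already incurred.

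### 2.2 Hybrid RL

For unshifted data, Xie et al. (2021) studied fine-tuning from a known reference policy, and Huang et al. (2025) treated both objectives in one framework. Li et al. (2023) introduced partial coverage. For comparable offline and online budgets, their upper bound corresponds to $\sqrt{\bar SC/N}+\sqrt{\sigma\bar SA/K}$. Tiapkin et al. (2024) obtained rates depending on the product $NK$ for expert demonstrations.

For shifted data, Qu et al. (2025) showed that the log does not help in the worst case, and gave an algorithm for separable shifts. Zhang and Sinclair (2026) considered linear mixture MDPs. The idea that a source can guide exploration appears in Wagenmaker et al. (2024), for low-rank MDPs with small shift and a reachability condition. It also appears in Song et al. (2024), for offline states generated by a policy in the target. To our knowledge, the factor $1+H\nu$ and the rate (1) are new.

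### 2.3 Hybrid Bandits

Cheung and Lyu (2024) proposed taking the minimum of an online confidence bound and a bias-inflated offline one. Wu et al. extended this rule to MDPs, and we keep it. Subtracting an arm-dependent offset from an optimistic index goes back to Lattimore (2015).

## 3 Preliminaries

### 3.1 Notations

We write $PF$ and $\mathbb V_P(F)$ for the mean and variance of $F$ under $P$, and $z_+=\max\{z,0\}$. The symbol $\lesssim$ hides absolute constants. For $N,K\ge1$, set
$$L=3\log(4HSAKN),\qquad \Gamma=4096L .$$
The notation $\tilde O$ hides powers of $L$.

### 3.2 Hybrid RL in Episodic Tabular MDPs

Let $\mathcal X=[H]\times\mathcal S\times\mathcal A$, and write $x=(h,s,a)$ for a triple in $\mathcal X$. The target and source MDPs share a known initial distribution $\rho$ and known rewards $r_x\in[0,1]$. Their unknown next-state distributions at $x$ are $P_x$ and $P'_x$, respectively.

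The target value of a Markov policy $\pi$ is $J(\pi)$. The optimal value is $J^*$, and the optimal value functions are $V^*_h$ and $Q^*_x$.

The offline data are $N$ independent source trajectories of an unknown behavior policy, which may depend on history. We let $\mu_x$ be the probability that one such trajectory visits $x$.

### 3.3 Regret Minimization and Best Policy Identification

The agent plays policies $\pi^1,\dots,\pi^K$ in the target and incurs $\mathrm{Regret}(K)=\sum_k(J^*-J(\pi^k))$. In best policy identification it then outputs a policy $\hat\pi$, whose sub-optimality gap is $J^*-J(\hat\pi)$.

### 3.4 Auxiliary Input: Bias Bound and Coverage

**Assumption 1.** For every $x$, $\|P_x-P'_x\|_1\le\nu_x\le\nu\le2$.

**Assumption 2.** Some deterministic optimal policy has a target occupancy $d^*$ with
$$\sum_{x\in\mathcal X}(d^*_x-C\mu_x)_+\le\sigma,\qquad C\ge1,\ \sigma\ge0 .$$

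**Remark 1.** Every instance satisfies both assumptions for some $(\nu,C,\sigma)$. We allow $\sigma>0$ because an arbitrarily small shift can make $C^*_\nu$ infinite.

## 4 Algorithm and Theoretical Results

### 4.1 PEN-UCB-VI

Inside the algorithm and in Appendices A–C, rewards are divided by $H$, so values lie in $[0,1]$. The theorems use the original scale.

A *batch* $e$ is a list of $n_e\ge1$ next states observed at one triple, with empirical distribution $\hat P_e$. Its upper confidence bound is
$$
U_e(V)=\hat P_eV+\min_{0<\eta\le1/2}\left\{\eta\,\mathbb V_{\hat P_e}(V)+\frac{4L}{\eta n_e}\right\}.
$$
If the batch does not exist, the bound is $+\infty$.

**Algorithm 1 (PEN-UCB-VI).** The inputs are the offline data, the bounds $\nu_x$, a ceiling $\kappa_0\in[0,1]$, and a scale $\Lambda>0$ with $\Lambda\ge\kappa_0$.

1. Split the offline data into two groups of $\lfloor N/2\rfloor$ trajectories. Let $\tilde N_x$ count the visits to $x$ in the first group, and put $M_x=\lfloor\tilde N_x/4-2L\rfloor_+$. The *source batch* of $x$ consists of its first $M_x$ transitions in the second group. (If there are too few, the algorithm may act arbitrarily.)
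2. Define the penalty $\kappa_x=\min\{\kappa_0,\Lambda/M_x\}$, with $\Lambda/0=\infty$. Call $x$ *thick* if $M_x\kappa_x\ge\Gamma$ and *thin* otherwise. Put $t_x=\lceil\Gamma/\kappa_x\rceil$ for thick $x$ and $t_x=1$ for thin $x$.
3. In episode $k$, set $V^k_{H+1}=0$. For $h=H,\dots,1$ compute
$$
Q^k_x=\Big(\min\big\{1,\ r_x+U^{\rm src}_x(V^k_{h+1})+\tfrac{\nu_x}2,\ r_x+U^{\rm on}_x(V^k_{h+1})\big\}-\kappa_x\Big)_+
$$
and $V^k_h(s)=\max_aQ^k_{(h,s,a)}$. Here $U_x^{\rm src}$ uses the source batch, and $U_x^{\rm on}$ uses the last completed online batch.
4. Play the greedy policy $\pi^k$. A visit to $x$ is *live* if $Q^k_x>0$. Transitions from live visits fill consecutive, disjoint *online batches* of sizes $t_x,2t_x,4t_x,\dots$.
5. For best policy identification, output $\pi^k$ with $k$ uniform on $[K]$.

The penalty is the accuracy to which the algorithm resolves a triple. Frequently logged triples are resolved finely and rare ones coarsely. Coverage ensures that the optimal policy pays little penalty in total.

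### 4.2 Regret and Sub-optimality Gap Upper Bounds

Define
$$
\bar u=\sigma\kappa_0+\frac{120L\Lambda\bar SC}{N},\qquad
\mathcal U=\begin{cases}0&\text{if }\kappa_0=1\text{ and }\Lambda\ge\Gamma,\\ \bar SA/\kappa_0&\text{otherwise.}\end{cases}
$$

**Theorem 1.** *Let Assumptions 1 and 2 hold. If $\kappa_0>0$, then Algorithm 1 satisfies*
$$
\mathbb E[\mathrm{Regret}(K)]\lesssim H\Big(K\bar u+L^2(\mathcal U+\Phi)+\frac1N\Big),\qquad \Phi=\frac N\Lambda\Big(1+\sum_x\mu_x\nu_x\Big).
$$
*If also $\Lambda\ge\Gamma$, the same bound holds with $\Phi=K(H\nu+1/\Lambda)$. If $\kappa_0=0$, then $\mathbb E[\mathrm{Regret}(K)]\lesssim L^2H\sqrt{\bar SAK}$.*

**Theorem 2.** *Let Assumptions 1 and 2 hold. With $\kappa_0$ and $\Lambda$ chosen from $(\nu,C,\sigma)$ as in Appendix B, for all $N,K\ge1$,*
$$
\mathbb E[\mathrm{Regret}(K)]\lesssim L^2HK\mathcal R,\qquad \mathbb E[J^*-J(\hat\pi)]\lesssim L^2H\mathcal R .
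$$

**Remark 2.** Both proofs are in Appendix B. The factor $1+H\nu$ arises as follows. Resolving $x$ to accuracy $\kappa_x$ costs about $(v_x+\nu_x)/\kappa_x$, where $v_x$ is the variance of the next optimal value. Since $\kappa_x$ is roughly proportional to $1/\mu_x$, the total cost is governed by the variance accumulated along a *source* trajectory. In normalized units this is at most 1 without shift, and each step of shift adds at most $\nu/2$.

**Remark 3.** For $\sigma=0$, the missing part of the optimal policy contributes at most $H^2SC/N$ to the gap. This decays as $1/N$, whereas the offline error decays as $1/\sqrt N$ even without shift. For large $K$ the contribution falls further, to $H^2S\sqrt{AC/(NK)}$.

### 4.3 Model Selection under Unknown Bias

Here $\nu$ denotes the true bias $\max_x\|P_x-P'_x\|_1$, which the agent is not told.

**Theorem 3.** *There is a polynomial-time algorithm that is given none of $\nu,C,\sigma$ and, for every $(C,\sigma)$ satisfying Assumption 2, achieves*
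$$\mathbb E[J^*-J(\hat\pi)]\le\tilde O\big(H\mathcal R+H\min\{\sigma,K^{-1/2}\}\big).$$

**Theorem 4.** *There is a polynomial-time algorithm that is given $(C,\sigma)$ satisfying Assumption 2, is not given $\nu$, and achieves*
$$
\mathbb E[\mathrm{Regret}(K)]\le\tilde O\Big(H\min\Big\{\sqrt{\bar SAK},\ \sqrt{(1+H\nu)\bar SCK}+K\mathcal R_{\rm unc}+\bar SA\Big\}\Big).
$$

**Remark 4.** The algorithms and proofs are in Appendix C. For $\sigma=0$, Theorem 3 matches the rate with known parameters. Theorem 4 matches it, up to the additive term $H\bar SA$, whenever $K\ge N$ or $H\nu\ge\sqrt{\bar SC/K}$.

## 5 Lower Bound

**Theorem 5.** *Let $S\ge4$, $A\ge3$, $H\ge3$, $C\ge4$, $\sigma\ge0$, $\nu\in[0,2]$ and $N,K\ge1$. For every algorithm, even one that knows these parameters, some instance satisfying Assumptions 1 and 2 has*
$$\mathbb E[J^*-J(\hat\pi)]\gtrsim H\mathcal R .$$
*Likewise, some such instance has $\mathbb E[\mathrm{Regret}(K)]\gtrsim HK\mathcal R$. The behavior policies in these instances are Markov.*

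**Remark 5.** The proof is in Appendix D. With Theorem 2, it shows that (1) is the minimax rate up to a factor $L^2$. The new construction is the one for $\nu\gtrsim1/H$. There the shift lets the source spend about $H\nu$ times longer in the decision states than any target policy can. The log then covers about $CH\nu$ candidate actions per state, and the agent must compare them online.

## 6 Conclusion

We determined the minimax rate of tabular hybrid RL under transition shift and single-policy coverage, for both objectives and all sample sizes. When its transitions are too biased to estimate values, the log still shows which actions are worth testing. The bias then multiplies the online cost by $1+H\nu$.

Our upper bounds apply to time-homogeneous MDPs but do not pool samples across steps, and we do not claim that they are tight for that subclass with $S$ states. The range $C<4$, gap-dependent rates, and the additive terms in Theorems 3 and 4 are also not settled here.

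## Appendix A. Useful Lemmas

For $F:\mathcal S\to[0,1]$ and $W:\mathcal S\to[-1,1]$, Assumption 1 gives
$$
|(P'_x-P_x)F|\le\tfrac{\nu_x}2,\qquad \mathbb V_{P'_x}(F)\le\mathbb V_{P_x}(F)+\tfrac{\nu_x}2,\qquad \mathbb V_{P'_x}(W)\le\mathbb V_{P_x}(W)+2\nu_x .\tag{2}
$$
If $X$ is a sum of independent $[0,1]$ variables and $\lambda=\mathbb EX$, then each of
$$X\le2\lambda+L,\qquad X\ge\lambda/2-L\tag{3}$$
fails with probability at most $e^{-L}$. This follows from Markov's inequality, since $e^z\le1+2z$ and $e^{-z}\le1-z/2$ on $[0,1]$.

**Lemma 1 (Variance along shifted trajectories).** *Let $F_h:\mathcal S\to[0,1]$ and $\delta_x\ge0$ satisfy $P_xF_{h+1}\le F_h(s)+\delta_x$ for all $x=(h,s,a)$. Then*
$$\sum_x\mu_x\mathbb V_{P_x}(F_{h+1})\le1+\sum_x\mu_x(\nu_x/2+2\delta_x).$$
*The same holds, with $\nu_x=0$, when $\mu$ is replaced by the target occupancy of any policy.*

*Proof.* The function $\phi(z)=(1-z)^2$ is decreasing and 2-Lipschitz on $[0,1]$. Hence
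$$
\mathbb V_{P_x}(F_{h+1})=P_x\phi(F_{h+1})-\phi(P_xF_{h+1})\le P'_x\phi(F_{h+1})-\phi(F_h(s))+\nu_x/2+2\delta_x .
$$
In expectation along a source trajectory, the $\phi$ terms telescope to at most 1. For the last claim take $P'=P$. ∎

Write $v_x=\mathbb V_{P_x}(V^*_{h+1})$. Lemma 1 applies to $V^*$ with $\delta=0$.

**Lemma 2 (Counts).** *With probability at least $1-4|\mathcal X|e^{-L}$, every source batch can be filled, and for all $x$,*
$$M_x\le N\mu_x\le120L\max\{M_x,1\}.\tag{4}$$

*Proof.* The case $N=1$ is trivial. Otherwise apply (3) to both groups, with $\lambda=\lfloor N/2\rfloor\mu_x\ge N\mu_x/3$. The second group has at least $\lambda/2-L\ge\tilde N_x/4-2L$ visits to $x$. Also $\lambda/8-4L\le M_x\le\lambda/2$, which gives (4). ∎

**Sample tables.** Condition on the first group, which fixes $M_x,\kappa_x,t_x$. For each $x$, draw an infinite i.i.d. table from $P'_x$ and another from $P_x$, all independently. The second offline group reads the source tables in order. Live visits read the target tables in order, and other visits use fresh randomness. This reproduces the law of the data.

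We analyze the algorithm whose source batch is always the first $M_x$ table entries. It agrees with Algorithm 1 on the event of Lemma 2, so the two expected regrets differ by at most $1/N$.

Each batch $e$ is now a fixed block of a table, with sampling law $P_e\in\{P_x,P'_x\}$. Distinct batches are independent. We consider the source batch and the first $K$ online batches of each triple, at most $2K|\mathcal X|$ batches in all.

**Lemma 3 (Fixed functions).** *The map $U_e$ is nondecreasing on $[0,1]^{\mathcal S}$. With $n=n_e$, it satisfies*
$$U_e(F)\le\bar U_e(F):=\hat P_eF+4\sqrt{\mathbb V_{\hat P_e}(F)L/n}+16L/n .$$
*If $F\in[0,1]^{\mathcal S}$ is independent of $e$, then with probability at least $1-4e^{-L}$,*
$$
P_eF\le U_e(F)\qquad\text{and}\qquad\bar U_e(F)\le P_eF+8\sqrt{\mathbb V_{P_e}(F)L/n}+21L/n .\tag{5}
$$

*Proof.* For fixed $\eta\le1/2$, the derivative in $F(s)$ is $\hat P_e(s)\big(1+2\eta(F(s)-\hat P_eF)\big)\ge0$. This gives monotonicity. Write $\hat v$ and $v$ for the empirical and true variances. The choice $\eta=\min\{1/2,2\sqrt{L/(n\hat v)}\}$ gives $U_e\le\bar U_e$.

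For every $\eta\le1/2$, the bonus is at least $2\sqrt{\hat vL/n}+6L/n$. For $n\ge2$, the empirical Bernstein inequality (Maurer and Pontil, 2009, Theorem 4) states that
$$(P_e-\hat P_e)F\le\sqrt{2\hat vL/(n-1)}+\frac{7L}{3(n-1)}$$
with probability at least $1-2e^{-L}$. This proves the first part of (5), which is trivial for $n=1$.

For the second part, Bernstein's inequality gives $(\hat P_e-P_e)F\le\sqrt{2vL/n}+L/n$. By (3), $\hat v\le\hat P_e(F-P_eF)^2\le2v+L/n$. Each of these fails with probability at most $e^{-L}$. Substituting them into $\bar U_e$ completes the proof. ∎

The functions $V^k$ depend on the batches, so Lemma 3 does not apply to them. A *schedule* is a set $\Sigma\subseteq[K]\times\mathcal X$, where $(k,x)\in\Sigma$ means that $x$ completes its next online batch in episode $k$. A schedule and the tables determine value functions $V^{k,\Sigma}_h$. For fixed $\Sigma$, the function $V^{k,\Sigma}_{h+1}$ depends only on the tables at steps after $h$.

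For a batch $e$ at step $h$ and $W:\mathcal S\to[-1,1]$, let $f=W-P_eW$ and define
$$
Z_e(W)=\frac{n_e}{64}\Big[\hat P_e\Big(f+\frac{f^2}{32}\Big)-\frac{\mathbb V_{P_e}(W)}{16}\Big],\qquad
\xi_e(\Sigma)=\Big(\max_{k\le K}Z_e\big(V^{k,\Sigma}_{h+1}-V^*_{h+1}\big)-L\Big)_+ .
$$

**Lemma 4 (Schedules).** *With probability at least $1-10K^2|\mathcal X|e^{-L}$, every schedule satisfies $\sum_e\xi_e(\Sigma)\le2L|\Sigma|$.*

*Proof.* Fix $W$, and let $z=(f+f^2/32)/64$ and $w=\mathbb V_{P_e}(W)$. Since $|f|\le2$, we have $|z|\le1$, $P_ez=w/2048$ and $P_ez^2\le w/2048$. The bound $\exp(z)\le1+z+z^2$ then gives $\mathbb E\exp Z_e(W)\le1$.

Fix $\Sigma$. Given the tables at steps after $h$, the variables $\xi_e(\Sigma)$ at step $h$ are independent, and each has $\mathbb E\exp\xi_e\le1+Ke^{-L}$. Integrating out steps $1,\dots,H$ in that order yields
$$\mathbb E\exp\sum_e\xi_e(\Sigma)\le\exp(2K^2|\mathcal X|e^{-L})\le\exp(1).$$
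So a nonempty $\Sigma$ violates the claim with probability at most $\exp(1-L-L|\Sigma|)$. Since $\sum_\Sigma e^{-L|\Sigma|}=(1+e^{-L})^{K|\mathcal X|}\le\exp(1)$, these probabilities sum to at most $e^{2-L}$. For $\Sigma=\emptyset$, all $\xi_e$ vanish except with probability $2K^2|\mathcal X|e^{-L}$. ∎

## Appendix B. Proof for the Upper Bounds

### Proof of Theorem 1

Define the penalized optimal values by $\tilde V_{H+1}=0$ and
$$\tilde V_h(s)=\max_a\,(r_x+P_x\tilde V_{h+1}-\kappa_x)_+ .$$
They depend on the data only through the first group. Let $\mathcal E$ be the event that Lemmas 2 and 4 hold, and that (5) holds for every batch with $F=\tilde V_{h+1}$ and with $F=V^*_{h+1}$. Then
$$\Pr(\mathcal E^c)\le30K^2|\mathcal X|e^{-L}\le1/(HKN).$$

Let $x=(h,s,a)$ be visited in episode $k$. Define the surplus and the residual variance of this visit by
$$E^k_h=Q^k_x-r_x-P_xV^k_{h+1},\qquad w^k_h=\mathbb V_{P_x}(W^k_{h+1}),\qquad\text{where }W^k_h=V^k_h-V^*_h .$$
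Set
$$
D=\sum_k(J^*-\rho V^k_1),\quad G=\sum_{\rm live}\big(E^k_h+\kappa_x/2\big)_+,\quad \Pi=\sum_{\rm live}\kappa_x,\quad Y=\sum_{k,h}w^k_h .
$$
Live visits have $E^k_h+\kappa_x\le1$, and other visits have $E^k_h\le0$. Thus $G\le HK$, $\sum(E^k_h)_+\le G$ and $\sum E^k_h\le G-\Pi/2$.

**Step 1: underestimation.** On $\mathcal E$, monotonicity, (5) and (2) give $V^k\ge\tilde V$ by backward induction. Following the optimal policy shows that $\rho\tilde V_1\ge J^*-\sum_xd^*_x\kappa_x$.

The support of $d^*$ has at most $\bar S$ triples, and $\kappa_x\le\Lambda/\max\{M_x,1\}$. By Assumption 2 and (4), on $\mathcal E$,
$$J^*-\rho V_1^k\le\sigma\kappa_0+\sum_{x:\,d^*_x>0}C\mu_x\kappa_x\le\bar u\quad\text{for all }k.\tag{6}$$
Hence $\mathbb ED\le K\bar u+1/N$.

**Step 2: penalties and residual variances.** Let $R\ge0$ be the expected regret. Telescoping along each episode gives $R=\mathbb E[D+\sum E^k_h]$. Therefore
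$$R+\tfrac12\mathbb E\Pi\le\mathbb ED+\mathbb EG.\tag{7}$$
At each visit, $W^k_h(s)-P_xW^k_{h+1}=E^k_h-(V^*_h(s)-Q^*_x)$. The gaps $V^*_h(s)-Q^*_x$ are nonnegative and sum to $R$ in expectation. Since $W^k_{H+1}=0$ and $|W^k_h|\le1$,
$$
\mathbb EY\le\mathbb E\sum_{k,h}\big[W^k_h(s)^2-(P_xW^k_{h+1})^2\big]\le2\,\mathbb E\sum_{k,h}|E^k_h|+2R .
$$
Using $|z|=2z_+-z$ and $\mathbb E\sum E^k_h=R-\mathbb ED$, we obtain
$$\mathbb EY\le2\,\mathbb ED+4\,\mathbb EG.\tag{8}$$

**Step 3: a single visit.** Work on $\mathcal E$. Let $\Sigma$ be the realized schedule and write $\xi_e=\xi_e(\Sigma)$. Consider a live visit to $x$ and a batch $e$ in use at that visit. Abbreviate $n=n_e$, $V=V^k_{h+1}$, $W=W^k_{h+1}$ and $f=W-P_eW$.

Standard deviation is subadditive, and $4\sqrt{\mathbb V_{\hat P_e}(W)L/n}\le\hat P_ef^2/32+128L/n$. Hence
$$
\begin{aligned}
U_e(V)-P_eV&\le\bar U_e(V^*_{h+1})-P_eV^*_{h+1}+\hat P_e(f+f^2/32)+128L/n\\
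&\le8\sqrt{\mathbb V_{P_e}(V^*_{h+1})L/n}+\frac{\mathbb V_{P_e}(W)}{16}+\frac{213L+64\xi_e}{n}.
\end{aligned}
$$
For a source batch, pass to the target using (2) and $8\sqrt{\nu_xL/(2n)}\le\nu_x+8L/n$. For either kind of batch we get
$$
\big(E^k_h+\tfrac{\kappa_x}2\big)_+\le b_e+\Big(\frac{221L}{n}-\frac{\kappa_x}4\Big)_++\frac{w^k_h}{16}+\frac{64\xi_e}{n},\tag{9}
$$
where
$$b_e=3\nu_x\mathbf 1\{e\text{ is a source batch}\}+\Big(8\sqrt{v_xL/n_e}-\frac{\kappa_x}4\Big)_+ .$$

**Step 4: summing over visits.** The first live visit to a thin triple contributes at most 1 to $G$. We charge every other live visit to a batch in use, following one of two rules for each triple.

- *Early rule.* Charge the online batch if one exists, and otherwise the source batch.
- *Late rule* (thick triples only). Charge the source batch until the online batch in use has size at least $M_x$, and the online batch thereafter.

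An online batch is in use for at most $2n_e$ live visits. For a thick triple, $t_x\le M_x$. Its source batch is therefore charged at most $t_x$ times under the early rule and at most $4M_x$ times under the late rule. So each batch is charged at most $4n_e$ times. By Lemma 4, the last terms in (9) sum to at most $512L|\Sigma|$.

Let $n_{\rm thin}$ be the number of thin triples with $\kappa_x<1$. A triple with $\kappa_x=1$ is never live. Every triple completes at most $\log_2(K+1)\le L$ batches. Each completed batch of a thick triple contributes at least $t_x\kappa_x\ge\Gamma$ to $\Pi$. Hence
$$|\Sigma|\le\Pi/\Gamma+Ln_{\rm thin}.$$

The second term in (9) vanishes for thick triples, because their batches have $n_e\ge\Gamma/\kappa_x$. For a thin triple it sums to at most $442L^2$. Let $\mathcal B$ be the sum of $b_e$ over all charged visits. On $\mathcal E$ we have shown that
$$G\le\mathcal B+Y/16+\Pi/8+10^3L^2n_{\rm thin}.$$

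Put $X=\mathbb E[\mathbf 1_{\mathcal E}(\mathcal B+10^3L^2n_{\rm thin})]$. Taking expectations and using (7) and (8) gives $\mathbb EG\le X+1/N+\frac38\mathbb ED+\frac12\mathbb EG$. With Step 1 and (7), this yields
$$\mathbb EG\le K\bar u+2X+3/N,\qquad R\le2K\bar u+2X+4/N.\tag{10}$$

**Step 5: bounding $X$.** Suppose $\kappa_0>0$. By the AM–GM inequality,
$$\big(8\sqrt{v_xL/n_e}-\kappa_x/4\big)_+\le\frac{64Lv_x}{\kappa_xn_e}.$$
For thick triples, $t_x\le2\Gamma/\kappa_x$. So under the early rule, $x$ contributes $O(L^2(v_x+\nu_x)/\kappa_x)$ to $\mathcal B$.

The triples with $\kappa_x=\kappa_0$, together with the term $L^2n_{\rm thin}$, therefore contribute $O(L^2\bar SA/\kappa_0)$. They contribute nothing if $\kappa_0=1$ and $\Lambda\ge\Gamma$, since then these triples are never live and all others are thick. In both cases the contribution is $O(L^2\mathcal U)$.

The remaining triples have $1/\kappa_x=M_x/\Lambda\le N\mu_x/\Lambda$. Under the early rule, Lemma 1 bounds their contribution by a constant times
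$$\frac{L^2N}{\Lambda}\sum_x\mu_x(v_x+\nu_x)\lesssim\frac{L^2N}{\Lambda}\Big(1+\sum_x\mu_x\nu_x\Big).$$
This proves the first bound.

If $\Lambda\ge\Gamma$, these triples are thick and we may use the late rule for them. Then $\kappa_xn_e\ge\Lambda$, so each visit costs at most $3\nu+64Lv_x/\Lambda$. Lemma 1 gives $\mathbb E\sum_{k,h}v_x\le K$, which proves the second bound.

If $\kappa_0=0$, all triples are thin, and the sum of $1/n_e$ over charged visits is at most $2L\bar SA$. Cauchy–Schwarz gives $X\lesssim L\sqrt{\bar SAK}+L^2\bar SA$. Together with the trivial bound $R\le K$, this proves the last claim. ∎

### Proof of Theorem 2

The expected gap of the output is the expected regret divided by $K$, so it suffices to bound the regret. If $\mathcal R=\min\{1,\sqrt{\bar SA/K}\}$, use $\kappa_0=0$. This covers the case $m>1$.

Otherwise $m\le1$, and we set
$$
\kappa_0=\min\Big\{1,\sqrt{\frac{\bar SA}{mK}}\Big\},\qquad
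\Lambda_{\rm on}=N\sqrt{\frac{1+H\nu}{\bar SCK}},\qquad
\Lambda_{\rm off}=\Gamma\sqrt{\frac N{\bar SC}}\ge\Gamma .\tag{11}
$$
Let $\Lambda_0=\Gamma$ if $\kappa_0=1$, and $\Lambda_0=\kappa_0$ otherwise. Take $\Lambda=\max\{\Lambda_0,\Lambda_{\rm off}\}$ if the first term of $\mathcal R_{\rm cov}$ is the smaller one, and $\Lambda=\max\{\Lambda_0,\Lambda_{\rm on}\}$ otherwise.

Then $m\kappa_0=\mathcal R_{\rm unc}$ and $\mathcal U\le K\mathcal R_{\rm unc}$. Also $\bar u\lesssim L^2(\mathcal R_{\rm unc}+\mathcal R_{\rm cov})$, and the corresponding choice of $\Phi$ is at most $K\mathcal R_{\rm cov}$. Finally, $1/N\le K\mathcal R$. Theorem 1 gives the claim. ∎

## Appendix C. Proof for Model Selection under Unknown Bias

### Proof of Theorem 3

**A default policy.** Run pessimistic value iteration on the source batches, in the manner of Li et al. (2024). Set $\hat V_{H+1}=0$ and
$$\hat Q_x=\big(r_x+1-U^{\rm src}_x(1-\hat V_{h+1})\big)_+,\qquad \hat V_h(s)=\max_a\hat Q_x .$$
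Then $0\le\hat V_h\le(H-h+1)/H$. Let $\pi_0$ be the greedy policy. It uses none of $\nu,C,\sigma$.

The function $\hat V_{h+1}$ is independent of the batches at step $h$. So, except with probability $1/N$, Lemma 2 holds and (5) holds for every source batch with $F=1-\hat V_{h+1}$. On this event $\hat Q_x\le r_x+P_x\hat V_{h+1}+\nu/2$, and hence $J(\pi_0)\ge\rho\hat V_1-H\nu/2$.

Let $\delta_x=(r_x+P_x\hat V_{h+1}-\hat Q_x)_+\le1$ and $M'_x=\max\{M_x,1\}$. By (5) and (2),
$$\delta_x\le2\nu+8\sqrt{\mathbb V_{P_x}(\hat V_{h+1})L/M'_x}+29L/M'_x .$$
Put $\Delta=\sum_xd^*_x\delta_x$, so that $J^*-\rho\hat V_1\le\Delta$. By (4),
$$y:=L\sum_x\min\{d^*_x,C\mu_x\}/M'_x\le120L^2\bar SC/N .$$
Assumption 2, Cauchy–Schwarz and Lemma 1 give $\Delta\le\sigma+2H\nu+8\sqrt{(1+2\Delta)y}+29y$. Solving for $\Delta$, and using that gaps are at most 1, we get
$$\mathbb E[J^*-J(\pi_0)]\lesssim\sigma+H\nu+L\sqrt{\bar SC/N}.\tag{12}$$

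**Candidates.** Form all guesses $(\nu',C',\sigma')$ whose entries are powers of two in $[\frac1{2HK},2]$, $[1,2N]$ and $[\frac1{2K},1]$, respectively. Tune Algorithm 1 to each guess, and add one run with $\kappa_0=0$. This makes $I=O(L^3)$ runs, which share the offline data.

Give each run $K'=\lfloor K/(2I+1)\rfloor$ episodes, and call the outputs $\pi_1,\dots,\pi_I$. If $m>1$, the run with $\kappa_0=0$ attains $\mathcal R$. Otherwise some valid guess has $\nu'\le2\nu+1/(HK)$, $C'\le2C$ and $\sigma'\le2\sigma+1/K$. Replacing $K$ by $K'$ increases (1) by a factor of at most $\sqrt{K/K'}$. By Theorem 2, some $\pi_j$ therefore has expected gap $\tilde O(\mathcal R+1/K)$.

**Selection.** Evaluate each of $\pi_0,\dots,\pi_I$ on $K'$ fresh episodes. By Hoeffding's inequality, except with probability $1/(KN)$, all estimates are accurate to
$$\tau=\sqrt{\log(2(I+1)KN)/(2K')}.$$
Output the empirically best policy if its estimate exceeds that of $\pi_0$ by more than $2\tau$. Otherwise output $\pi_0$. When the estimates are accurate, the output is no worse than $\pi_0$ and is within $4\tau$ of every candidate. Its expected gap is thus
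$$\tilde O\Big(\min\big\{\sigma+H\nu+\sqrt{\bar SC/N},\ \mathcal R+K^{-1/2}\big\}\Big).$$
If $K'=0$, output $\pi_0$. The same bound holds because then $K=O(L^3)$.

Finally, either $\mathcal R\ge K^{-1/2}$, or (1) forces $\mathcal R\ge H\nu+\sqrt{\bar SC/N}$. The theorem follows in both cases. ∎

### Proof of Theorem 4

Modify Algorithm 1 by discarding the source batches and declaring every triple thin. This version does not use $\nu$. If $m>1$, run it with $\kappa_0=0$. Otherwise take $\kappa_0$ from (11).

Condition on a first group satisfying (4). The complementary event costs at most 1 in expected regret. The proof of Theorem 1 applies conditionally, and the true bias enters only through Lemma 1. So, for a run of $K$ episodes, (6) holds except with probability $1/K$, and for an absolute constant $c_0$,
$$\mathbb EG\le K\bar u+c_0L^2\big(\bar SA/\kappa_0+(1+H\nu)N/\Lambda\big).\tag{13}$$

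**Phases.** Phase $j=0,1,\dots$ discards earlier online data and uses $\Lambda_j=2^j\kappa_0$. Let $\bar u_j$ be the corresponding value of $\bar u$, and let
$$\tau_j=(4c_0+8)L^2\big(K\bar u_j+\bar SA/\kappa_0+\sqrt K\big).$$
Within the phase, track the sum $O$ of the differences between $\rho V^k_1$ and the realized return of episode $k$. End the phase when $O>\tau_j$. At the first $j$ with $\tau_j\ge\sqrt{\bar SAK}$, instead use $\kappa_0=0$ for all remaining episodes. Since $\tau_j\ge2^j\sqrt K/N$, there are $O(L)$ phases.

**Cost of a phase.** By (6) and optional stopping, an ordinary phase has expected regret at most $K\bar u_j+1+\tau_j+1\le3\tau_j$. The phase with $\kappa_0=0$ costs $O(L^2\sqrt{\bar SAK})$. So every phase costs $O(L^2\min\{\tau_j,\sqrt{\bar SAK}\})$. This proves the first bound.

**Number of phases.** Let $j^*$ be the first index with $\Lambda_j\ge\Lambda_{\rm on}$. For $j\ge j^*$ we have $(1+H\nu)N/\Lambda_j\le K\bar u_j$.

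The process $O$ equals $\sum_k(\rho V^k_1-J(\pi^k))$ plus a martingale with increments in $[-1,1]$. Each summand is at most the conditional expectation of that episode's contribution to $G$. By Doob's inequality and (13),
$$\mathbb E\max O\le\mathbb EG+2\sqrt K\le\tau_j/4 .$$
By Markov's inequality, each such phase crosses its threshold with conditional probability at most $1/4$. Phase $j^*+i$ is therefore reached with probability at most $4^{-i}$, while $\tau_{j^*+i}\le2^i\tau_{j^*}$. The total expected regret is $\tilde O(\tau_{j^*})$.

The second bound now follows from $\Lambda_{j^*}\le\kappa_0+2\Lambda_{\rm on}$, $m\kappa_0=\mathcal R_{\rm unc}$ and $\bar SA/\kappa_0\le\bar SA+K\mathcal R_{\rm unc}$. ∎

## Appendix D. Proof for the Lower Bound

Any regret minimizer can output the policy of a uniformly random episode. It therefore suffices to prove the bound on the gap. The construction uses the bandit states of Xie et al. (2021) and a waiting state as in Domingues et al. (2021). Case 3 adapts the missing-mass argument of Rajaraman et al. (2020).

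**Target family.** Let $T=\lfloor H/3\rfloor$ and $n=S-3$, so that $T\ge H/5$ and $Tn\ge\bar S/20$. The states are $n$ *contexts*, a waiting state $w$, and two absorbing states $g$ and $b$. Steps $1,\dots,T$ are the *warm-up*, and steps $T+1,\dots,2T$ are *active*. The reward is 1 at $g$ in steps after $2T$, and 0 otherwise.

The parameters are $q>0$ and $\alpha\in(0,1]$ with $q(1+\alpha T)\le1/2$, a number $\epsilon\in(0,1/4]$, and an integer $A'$ with $2\le A'\le A-1$. Each active step $h$ and context $i$ has a hidden action $\theta_{h,i}\in[A']$. Action $A$ is never hidden.

The initial state is a uniform context with probability $q$, and $w$ otherwise. Outside the active steps the state does not change. In an active step $h$:

- From $w$, the agent moves to a uniform context with probability $q\alpha$, and otherwise stays.
- From context $i$, it exits with probability $\alpha$, and otherwise stays. On exit it goes to $g$ with probability $\frac12+\epsilon\mathbf 1\{a=\theta_{h,i}\}$, and otherwise to $b$.

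The total mass $c_h$ of the contexts and the mass $\omega_h$ of $w$ do not depend on the policy. We have $\omega_h\ge1-q-q\alpha T\ge1/2$. In active steps $c_{h+1}=(1-\alpha)c_h+q\alpha\omega_h$, so $c_h\in[q/2,q]$ throughout.

The policy that plays $\theta$ at active contexts and action 1 elsewhere is optimal, and
$$
J^*-J(\hat\pi)=(H-2T)\,\alpha\epsilon\sum_{h\text{ active}}\sum_{i}\frac{c_h}{n}\big(1-\hat\pi_h(\theta_{h,i}\mid i)\big).\tag{14}
$$
All behavior policies below play action 1 except at active contexts.

**Reduction to testing.** Draw $\theta$ uniformly. Fix $(h,i)$ and all other hidden actions. Let $\mathbb P_a$ be the law of the data and the output when $\theta_{h,i}=a$. Let $\mathbb P_0$ be a reference law in which $(h,i)$ has no hidden action. Suppose that
$$\frac1{A'}\sum_{a=1}^{A'}\mathrm{TV}(\mathbb P_0,\mathbb P_a)\le\frac14 .\tag{15}$$
Then $\hat\pi_h(\theta_{h,i}\mid i)$ has mean at most $1/A'+1/4\le3/4$. If (15) always holds, (14) shows that some $\theta$ has
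$$\mathbb E[J^*-J(\hat\pi)]\ge H\,Tq\alpha\epsilon/24.\tag{16}$$

One target transition at $(h,i,a)$ contributes $-\frac\alpha2\log(1-4\epsilon^2)\le4\alpha\epsilon^2$ to $\mathrm{KL}(\mathbb P_0\|\mathbb P_a)$. The expected number of online visits to $(h,i)$ is at most $Kq/n$. By the chain rule, the online part of the divergence, averaged over $a$, is at most
$$\frac{4q\alpha K\epsilon^2}{nA'}.\tag{17}$$

**Case 1: small bias, $\nu<1/T$.** Take $q=1/3$, $\alpha=1/(2T)$, $A'=\min\{A-1,\lfloor C\rfloor\}$ and
$$\epsilon=\tfrac14\min\Big\{1,\ \sqrt{TnA'/K},\ T\nu+\sqrt{TnC/N}\Big\}.$$
The source equals the target with $\epsilon$ replaced by $\epsilon'=(\epsilon-T\nu)_+$. The shift is $2\alpha(\epsilon-\epsilon')\le\nu$.

At active contexts, the behavior policy plays each action in $[A']$ with probability $1/C$, and action $A$ otherwise. The ratio $d^*/\mu$ equals $C$ at hidden actions and is at most $3/2$ elsewhere. So Assumption 2 holds.

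The expected offline count of $(h,i,a)$ is at most $Nq/(nC)$, and $\epsilon'\le\frac14\sqrt{TnC/N}$. With (17), the average divergence is at most
$$\frac2{3Tn}\Big(\frac{K\epsilon^2}{A'}+\frac{N\epsilon'^2}{C}\Big)\le\frac1{12}.$$
Pinsker's and Jensen's inequalities give (15). Since $1+H\nu\le6$, (16) yields
$$\mathbb E[J^*-J(\hat\pi)]\gtrsim H\min\big\{1,\sqrt{\bar SA/K},\mathcal R_{\rm cov}\big\}.\tag{18}$$

**Case 2: large bias, $\nu\ge1/T$.** Take
$$\alpha=\frac\nu2,\qquad q=\frac1{6\alpha T}\le\frac13,\qquad A'=\min\{A-1,\lfloor C\alpha T\rfloor\},\qquad\epsilon=\tfrac14\min\big\{1,\sqrt{TnA'/K}\big\}.$$
Here $A'\ge2$ because $C\ge4$. The source differs from the target in two ways:

- In each warm-up step, $w$ moves to a uniform context with probability $1/(2T)$.
- In each active step, a context exits with probability $1/(2T)\le\alpha$, and then goes to $g$ or $b$ with equal probability under every action.

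These changes have $\ell_1$ size at most $1/T$ and $2\alpha$, respectively, so Assumption 1 holds. At active contexts the behavior policy is uniform on $[A']$.

We now check coverage. The source mass of $w$ is at least half its target mass. The source mass of the contexts is at least $q$ during the warm-up, at least $1-e^{-1/2}>1/3$ at its end, and at least $1/6$ afterwards. Hence $d^*/\mu\le6qA'\le C$ at hidden actions, and $d^*/\mu\le2$ at contexts in other steps. After $t$ active steps, each of $g$ and $b$ has target mass at most $tq\alpha=t/(6T)$ and source mass at least $t/(24T)$. The ratio there is at most $4\le C$. So Assumption 2 holds.

The offline data do not depend on $\theta$, and (17) is at most $1/24$. Thus (15) holds. Since $A'\gtrsim\min\{A,(1+H\nu)C\}$, (16) again yields (18).

**Case 3: missing mass, any $\nu$.** Let the source equal the target. Put
$$z=\min\Big\{\frac14,\ \max\Big\{\sigma,\frac{TnC}{8N}\Big\}\Big\},\qquad q=\frac zT,\qquad\alpha=1,\qquad A'=A-1,$$
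and $\epsilon=\frac1{12}\min\{1,\sqrt{nA'/(qK)}\}$.

At active contexts, the behavior policy plays the hidden action with probability $p$, and action $A$ otherwise. If $\sigma\ge TnC/(8N)$, take $p=0$. The hidden actions then carry uncovered mass at most $Tq\le\sigma$. Otherwise take $p=1/C$, so that $d^*/\mu=C$ at hidden actions. All other ratios are at most $3/2$, so Assumption 2 holds.

Under $\mathbb P_0$, let the behavior policy play action $A$ at $(h,i)$. The offline data under $\mathbb P_a$ and $\mathbb P_0$ can be coupled to agree unless the hidden action at $(h,i)$ is logged. That event has probability at most $Npq/n\le1/8$.

Replace the offline data under $\mathbb P_a$ by the reference data. Only the divergence (17) remains, and it is at most $1/36$. By Pinsker's inequality it adds less than $1/8$ to the average distance, so (15) holds. Since $z\gtrsim\min\{1,m\}$, (16) yields
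$$
\mathbb E[J^*-J(\hat\pi)]\gtrsim H\min\big\{z,\sqrt{z\bar SA/K}\big\}\gtrsim H\min\big\{1,\sqrt{\bar SA/K},\mathcal R_{\rm unc}\big\}.\tag{19}
$$

The minima in (18) and (19) sum to at least $\mathcal R$. One of them is therefore at least $\mathcal R/2$, which proves Theorem 5. ∎
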